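\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Is}{\mathbf{I}^{*}}
\newcommand{\mle}[1]{\widehat{\theta}_{#1}}
\newcommand{\convp}{\stackrel{p}{\longrightarrow}}
\newcommand{\convd}{\stackrel{d}{\longrightarrow}}

\title{PICS without martingale limit theorems: A short proof of asymptotic normality for sequential plug-in optimal designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a non-linear model, the D-optimal design depends on the parameter that the experiment is meant to estimate. The PICS algorithm of Ghosh, Khamaru and Dasgupta deals with this by drawing each design point from the design that is optimal at the current maximum likelihood estimate. Their main theorem says that the final estimate is asymptotically normal, with the covariance matrix that the true optimal design would give. Its proof, like those for related sequential designs, rests on martingale limit theorems. In this paper the theorem is proved under the same conditions without them. If one conditions on the past before the next design point is drawn, the conditional information of a single trial already converges. One scalar recursion for a characteristic function then gives the limits of the score, the Hessian and the Fisher information together, and the theorem follows by linearizing the likelihood equation.
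\end{abstract}

\section{Introduction}\label{sec:intro}

An experimenter who is fitting a non-linear model would like to place the observations where they are most informative. The best placement, the locally optimal design of \citet{Chernoff}, depends on the unknown parameter. Sequential procedures therefore alternate between estimating the parameter and choosing the next point. This makes the data dependent, and one has to show that the maximum likelihood estimator (MLE) still behaves as it would under the optimal design.

\citet{CM93,CM95} did so for procedures that optimize a design criterion at every step. Later results of this kind include those of \citet{FGS}, who add a locally D-optimal batch of points at each stage, and of \citet{LZ}, who study greedy selection rules. \citet{CSH} weaken the smoothness requirements by means of differentiability in quadratic mean. All of these works obtain normality from martingale limit theory.

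\citet{GKD}, referred to below as GKD, introduced the PICS (plug into closed-form solution) algorithm for models whose locally optimal designs are known explicitly. It samples each new point from the optimal design at the current estimate. Their main result, Theorem~2 of their paper, is the asymptotic normality and efficiency of the resulting MLE. They too use martingale limit theory, and their Remark~4 names the dependence that calls for it as the chief difficulty. We know of no other proof of their theorem.

In this paper we show that the random draw in PICS removes this difficulty. Once the draw is averaged out, late trials all have nearly the same non-random conditional moments. Each trial then multiplies a characteristic function by nearly the same constant, as in the textbook proof of the central limit theorem for independent variables. This one calculation replaces three separate limit arguments in GKD.

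The paper is organized as follows. Section~\ref{sec:setup} fixes the notation and recalls the algorithm. Section~\ref{sec:martingale} reviews the existing proof. Section~\ref{sec:results} explains the new one and states the results, and Section~\ref{sec:discussion} discusses its scope. The regularity conditions and all proofs are in the Appendix.

\section{Background, notation and an example}\label{sec:setup}

A response $Y$ observed at a point $x$ of the experiment space $\Omega$ has density $f(y\mid\vartheta,x)$ with respect to a measure $\mu$, where $\vartheta\in\Theta\subseteq\R^d$. The true value of $\vartheta$ is written $\theta$. As in GKD, a nuisance parameter that does not affect the MLE is left out of the notation. Let $G(y,\vartheta,x)$ and $H(y,\vartheta,x)$ be the gradient and the Hessian of $\log f(y\mid\vartheta,x)$ in $\vartheta$. The Fisher information is
\[
\I(\vartheta,x)=\int G(y,\vartheta,x)\,G(y,\vartheta,x)^\T f(y\mid\vartheta,x)\,\mu(dy).
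\]
A design is a probability measure $\xi$ on $\Omega$. For each $\vartheta$ we are given a locally D-optimal design $\xi^*_\vartheta$, that is, a maximizer of $\det\int\I(\vartheta,x)\,\xi(dx)$. Put
\[
\J(\vartheta_1,\vartheta_2)=\int\I(\vartheta_1,x)\,\xi^*_{\vartheta_2}(dx),
\qquad \Is=\J(\theta,\theta).
\]

The PICS algorithm has two stages.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Static stage.} Draw $X_1,\dots,X_{n_1}$ independently from an initial design, and observe $Y_1,\dots,Y_{n_1}$.
\item \emph{Sequential stage.} For $k=n_1+1,\dots,n$, draw $X_k$ from $\xi^*_{\mle{k-1}}$ and observe $Y_k$.
\end{enumerate}
Here $\mle{k}$ is a measurable maximizer of $\sum_{j\le k}\log f(Y_j\mid\vartheta,X_j)$. Given $X_k$ and all earlier trials, $Y_k$ has density $f(\cdot\mid\theta,X_k)$. We abbreviate
\[
G_k=G(Y_k,\theta,X_k),\qquad H_k=H(Y_k,\theta,X_k),\qquad \I_k=\I(\theta,X_k).
\]
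For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\T B)$. The norm $\|\cdot\|$ is the Euclidean norm for both vectors and matrices.

\begin{example}[Exponential growth]\label{ex:growth}
Let $Y=g(\vartheta,x)+\epsilon$, where $g(\vartheta,x)=\alpha_1e^{-\alpha_2/x}$, $\vartheta=(\alpha_1,\alpha_2)\in(0,\infty)^2$, $\epsilon\sim\mathcal N(0,\sigma^2)$ and $0<x_{\min}\le x\le x_{\max}$. Then $\I(\vartheta,x)=\sigma^{-2}\nabla g\,\nabla g^\T$ is a $2\times2$ matrix of rank one. \citet{ZDH} showed that $\xi^*_\vartheta$ puts mass $1/2$ on each of the points $x_{\max}$ and
\[
x^*(\vartheta)=\max\{\alpha_2x_{\max}/(\alpha_2+x_{\max}),\,x_{\min}\}.
\]
\end{example}

\section{The martingale approach}\label{sec:martingale}

The proof in GKD has four parts.
\begin{enumerate}[label=(\roman*)]
\item The limit $n^{-1}\sum\I_k\convp\Is$ is obtained by splitting the sum into a martingale and a predictable part and bounding each.
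\item The normal limit of $n^{-1/2}\sum G_k$ is obtained from the martingale central limit theorem, using (i), the Cram\'er--Wold device and a conditional Lindeberg condition.
\item The limit $n^{-1}\sum H_k\convp-\Is$ is obtained from (i) and a martingale weak law of large numbers.
\item The likelihood equation is linearized, in the manner of \citet{Cramer}.
\end{enumerate}

In part (ii), the point $X_k$ is counted as part of the past, so that the conditional covariance of $G_k$ is $\I_k$. These matrices need not converge. In Example~\ref{ex:growth} each has rank one, while $\Is$ has rank two, and only their average approaches $\Is$. To deduce normality from the average alone one needs the general martingale central limit theorem, with the truncation and stopping arguments behind it \citep[Chapter~3]{HH}.

\section{A single recursion: idea and theoretical guarantees}\label{sec:results}

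We condition on the first $k-1$ trials only, leaving $X_k$ random. For $k>n_1$, the conditional covariance of $G_k$ and the conditional means of $-H_k$ and $\I_k$ are then one and the same matrix, $\J_k=\J(\theta,\mle{k-1})$. In Example~\ref{ex:growth},
\[
\J_k=\tfrac12\,\I\bigl(\theta,x^*(\mle{k-1})\bigr)+\tfrac12\,\I(\theta,x_{\max}).
\]
Unlike $\I_k$, the matrix $\J_k$ itself tends to $\Is$ as the estimate tends to $\theta$. We can therefore replace it by $\Is$ one trial at a time and add up the absolute errors. No cancellation between trials is needed.

\subsection{Theoretical guarantees}

Conditions (A.1)--(A.8) are those of GKD and are listed in Section~\ref{sec:conditions}. The first result takes the place of parts (i)--(iii).

\begin{theorem}[Joint limit]\label{thm:joint}
Under conditions (A.1) and (A.4)--(A.7),
\begin{equation}\label{eq:joint}
\left(\frac1{\sqrt n}\sum_{k=1}^nG_k,\ \ \frac1n\sum_{k=1}^n(H_k+\Is),\ \ \frac1n\sum_{k=1}^n(\I_k-\Is)\right)\convd(Z,0,0),
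\qquad Z\sim\mathcal N_d(0,\Is).
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proof1}. The main theorem of GKD follows from it by the usual linearization.

\begin{theorem}[Ghosh, Khamaru and Dasgupta]\label{thm:main}
Under conditions (A.1)--(A.8), the MLE produced by the PICS algorithm satisfies
\[
\sqrt n\,(\mle n-\theta)\convd\mathcal N_d\bigl(0,(\Is)^{-1}\bigr)
\qquad\text{and}\qquad
\left\{\sum_{k=1}^n\I(\mle n,X_k)\right\}^{1/2}(\mle n-\theta)\convd\mathcal N_d(0,\mathrm{Id}).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof2}. Some remarks follow.

\begin{remark}[Origin of the ideas]
Comparing conditional moments with constants, one term at a time, is the classical method of \citet{Bernstein} for dependent sums. Characteristic function arguments of this type were used in stochastic approximation by \citet{Sacks} and \citet{Fabian}. Conditioning before the randomization is common in the study of adaptive experiments; see the survey by \citet{BK}. GKD themselves use the matrices $\J_k$ in part (i), and we keep their part (iv). Our contribution is to use $\J_k$ for the score and the Hessian as well. This brings PICS within reach of Bernstein's method and lets one recursion handle all three sums.
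\end{remark}

\begin{remark}[Conditions used]\label{rem:conditions}
Condition (A.3) does not say whether its Lipschitz constant may depend on $x$. The proof in GKD uses a common constant, and so does Section~\ref{sec:proof2}. With that reading our proof needs neither (A.2) nor third derivatives. It needs only convergence in probability in (A.4), and only continuity of $\J(\theta,\cdot)$ at $\theta$ in (A.1). Section~\ref{sec:complements} shows that, under (A.1)--(A.8), Theorem~\ref{thm:main} also holds when the constant depends on $x$, a case that the original proof does not cover.
\end{remark}

\begin{remark}[Convergence of the information]\label{rem:information}
Our proof gives along the way the two limits in Theorem~1 of GKD, namely $n^{-1}\sum\I_k\convp\Is$ and $n^{-1}\sum\I(\mle n,X_k)\convp\Is$. The same recursion yields them under (A.1)--(A.4) alone, with a common constant in (A.3); see Section~\ref{sec:complements}. GKD list (A.4) only for the second limit, but their proof uses it for both, as ours does.
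\end{remark}

\begin{remark}[A growing static stage]\label{rem:static}
The proof also allows $n_1$ to grow, provided $n_1=o(n)$. The data then form a triangular array, and consistency is taken to mean that $\mle{k_n}\convp\theta$ whenever $n_1\le k_n\le n$ and $k_n\to\infty$. The one change needed is given in Section~\ref{sec:complements}.
\end{remark}

\section{Concluding remarks}\label{sec:discussion}

Asymptotic normality under PICS can be proved with the tools of the independent case: Taylor's formula, characteristic functions and Slutsky's lemma. The dependence among the trials enters only through the average of $\E\|\J_k-\Is\|$, which tends to zero by bounded convergence.

The argument draws on the randomization in PICS. In the procedure of \citet{CM93} the next point is a function of the past, so that $\J_k=\I_k$ and the term-by-term comparison generally fails. Consistency of the MLE is a hypothesis here, as it is in GKD, and has to be checked for the model at hand.

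\section{Appendix}

Sections~\ref{sec:proof1} and~\ref{sec:proof2} contain the complete proof. They quote two textbook facts about weak convergence \citep[Chapter~2]{vdV}.
\begin{itemize}
\item \emph{L\'evy's continuity theorem.} If the characteristic functions of random vectors $W_n$ converge pointwise to that of $W$, then $W_n\convd W$.
\item \emph{Slutsky's lemma.} If $W_n\convd W$ and random matrices $C_n$ converge in probability to a constant matrix $C$, then $C_nW_n\convd CW$.
\end{itemize}

\subsection{Regularity conditions}\label{sec:conditions}

As is implicit in the statement and proof in GKD, $\theta$ is an interior point of $\Theta$ and $\Is$ is invertible. The size $n_1$ is fixed except in Remark~\ref{rem:static}. We write $\E_x$ for expectation when $Y$ has density $f(\cdot\mid\theta,x)$. The choice of norms affects only the constants.

\begin{enumerate}[label=(A.\arabic*)]
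\item $\|\J(\vartheta,\vartheta_1)-\J(\vartheta,\vartheta_2)\|\le L\|\vartheta_1-\vartheta_2\|$ for all $\vartheta,\vartheta_1,\vartheta_2\in\Theta$.
\item For all $\vartheta,\vartheta_1\in\Theta$ and $X\sim\xi^*_{\vartheta_1}$, each entry of $\I(\vartheta,X)$ has variance at most $V$.
\item For each $x$, the map $\vartheta\mapsto\I(\vartheta,x)$ is Lipschitz.
\item $\mle n\to\theta$ almost surely.
\item The densities $f(\cdot\mid\vartheta,x)$ have a common support, on which $\log f$ has three continuous derivatives in $\vartheta$.
\item $\E_xG(Y,\theta,x)=0$ for all $x$, and $\sup_x\E_x\|G(Y,\theta,x)\|^{2+t}<\infty$ for some $t>0$.
\item $\E_xH(Y,\theta,x)=-\I(\theta,x)$ for all $x$, and $\sup_x\E_x\|H(Y,\theta,x)\|^2<\infty$.
\item For all $x$ and $y$, the map $\vartheta\mapsto H(y,\vartheta,x)$ is $L$-Lipschitz.
\end{enumerate}
Decreasing $t$ preserves (A.6), so we take $t\le1$.

\subsection{Proof of Theorem~\ref{thm:joint}}\label{sec:proof1}

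Let $\E_{k-1}$ denote expectation given $(X_j,Y_j)_{j<k}$, and put $\J_k=\E_{k-1}\I_k$. Integrating first over $Y_k$ and then over $X_k$, we get from (A.6) and (A.7) that
\begin{equation}\label{eq:moments}
\E_{k-1}G_k=0,\qquad \E_{k-1}G_kG_k^\T=-\E_{k-1}H_k=\E_{k-1}\I_k=\J_k .
\end{equation}
By (A.6), the matrices $\I_k$ and $\J_k$ are uniformly bounded. For $k>n_1$ we have $\J_k=\J(\theta,\mle{k-1})$, which tends to $\Is$ by (A.1) and (A.4). Bounded convergence gives
\[
\delta_k:=\E\|\J_k-\Is\|\longrightarrow0 .
\]

Fix $u\in\R^d$ and $A,B\in\R^{d\times d}$. Below, $C$ denotes constants that depend on neither $k$ nor $n$. Put
\[
a_k=\frac{u^\T G_k}{\sqrt n},\qquad
b_k=\frac{\langle A,H_k+\Is\rangle+\langle B,\I_k-\Is\rangle}{n},\qquad
\rho=1-\frac{u^\T\Is u}{2n},
\]
and let $\varphi_k=\E\exp\{\im\sum_{j\le k}(a_j+b_j)\}$. Then $\varphi_0=1$, and $\varphi_n$ is the characteristic function of the left side of \eqref{eq:joint} at $(u,A,B)$.

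\subsubsection*{Effect of one trial:}
For real $a$ and $b$,
\[
e^{\im(a+b)}-\bigl(1+\im a+\im b-\tfrac12a^2\bigr)
=\bigl(e^{\im a}-1-\im a+\tfrac12a^2\bigr)+(e^{\im a}-1)(e^{\im b}-1)+(e^{\im b}-1-\im b).
\]
The three terms on the right have modulus at most $\min(a^2,|a|^3)\le|a|^{2+t}$, $|ab|$ and $b^2$, respectively. At $(a_k,b_k)$ these bounds have means at most $Cn^{-1-t/2}$, $Cn^{-3/2}$ and $Cn^{-2}$, by (A.6), (A.7) and the Cauchy--Schwarz inequality. For the polynomial part, \eqref{eq:moments} gives
\[
\E_{k-1}\bigl(1+\im a_k+\im b_k-\tfrac12a_k^2\bigr)
=\rho+\frac{\im}{n}\langle B-A,\J_k-\Is\rangle-\frac1{2n}u^\T(\J_k-\Is)u .
\]
The factor $\exp\{\im\sum_{j<k}(a_j+b_j)\}$ has modulus one and is determined by the first $k-1$ trials. Hence
\begin{equation}\label{eq:recursion}
|\varphi_k-\rho\,\varphi_{k-1}|
\le\E\bigl|\E_{k-1}e^{\im(a_k+b_k)}-\rho\bigr|
\le\frac Cn\bigl(\delta_k+n^{-t/2}\bigr).
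\end{equation}

\subsubsection*{Summing over the trials:}
For large $n$ we have $0<\rho\le1$, and so
\begin{equation}\label{eq:sum}
|\varphi_n-\rho^n|
=\left|\sum_{k=1}^n\rho^{\,n-k}(\varphi_k-\rho\,\varphi_{k-1})\right|
\le C\left(\frac1n\sum_{k=1}^n\delta_k+n^{-t/2}\right)\longrightarrow0 .
\end{equation}
Finally, $\rho^n\to\exp(-u^\T\Is u/2)$, which is the characteristic function of $(Z,0,0)$ at $(u,A,B)$. L\'evy's continuity theorem gives \eqref{eq:joint}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof2}

As in GKD, let $L$ be a common Lipschitz constant for (A.3) and (A.8). With probability tending to one, $\mle n$ lies in a fixed open ball about $\theta$ that is contained in $\Theta$. On that event $\sum_kG(Y_k,\mle n,X_k)=0$. Integrating the Hessian along the segment from $\theta$ to $\mle n$ then gives
\[
\frac1{\sqrt n}\sum_{k=1}^nG_k=K_n\,\sqrt n\,(\mle n-\theta),
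\qquad
K_n=-\frac1n\sum_{k=1}^n\int_0^1H\bigl(Y_k,\theta+s(\mle n-\theta),X_k\bigr)\,ds .
\]
Put $M_n=n^{-1}\sum_k\I(\mle n,X_k)$. By (A.8) and (A.3), the matrices $K_n$ and $M_n$ lie within $L\|\mle n-\theta\|$ of $-n^{-1}\sum_kH_k$ and $n^{-1}\sum_k\I_k$, respectively. Convergence in distribution to a constant is convergence in probability, so Theorem~\ref{thm:joint} and (A.4) give $K_n\convp\Is$ and $M_n\convp\Is$. In particular, $K_n$ is invertible with probability tending to one. By Theorem~\ref{thm:joint} and Slutsky's lemma,
\[
\sqrt n\,(\mle n-\theta)\convd(\Is)^{-1}Z
\qquad\text{and}\qquad
M_n^{1/2}\sqrt n\,(\mle n-\theta)\convd(\Is)^{-1/2}Z .
\]
These are the two assertions. \qed

\subsection{Proofs of the remarks}\label{sec:complements}

\subsubsection*{Remark~\ref{rem:conditions}:}
A common constant in (A.3) was used only to show that $M_n\convp\Is$. Without one, we bound $\det M_n$ from above and $M_n$ from below.

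Let $X\sim\xi^*_\theta$ and let $\vartheta\to\theta$ along a sequence. Each entry $D$ of $\I(\vartheta,X)-\I(\theta,X)$ tends to zero pointwise by (A.3), and has variance at most $4V$ by (A.2). By Chebyshev's inequality its mean stays bounded. Thus $D$ is bounded in $L^2$, and $\E D\to0$. This shows that $\J(\vartheta,\theta)\to\Is$, and (A.1) then gives $\J(\vartheta,\vartheta)\to\Is$. The empirical measure of $X_1,\dots,X_n$ is a design, so D-optimality yields
\begin{equation}\label{eq:upper}
\det M_n\le\det\J(\mle n,\mle n)=\det\Is+o_p(1).
\end{equation}

Next let $r=\|\vartheta-\theta\|>0$ be small, and let
\[
S=\{y:\|G(y,\theta,x)\|+\|H(y,\theta,x)\|\le r^{-1/2}\}.
\]
By Taylor's formula and (A.8), uniformly in $x$ and in $y\in S$,
\[
G(y,\vartheta,x)=G(y,\theta,x)+O(r^{1/2}),\qquad
f(y\mid\vartheta,x)=\{1+O(r^{1/2})\}f(y\mid\theta,x).
\]
Hence, by (A.6), the contributions of $S$ to the integrals $\I(\vartheta,x)$ and $\I(\theta,x)$ differ by $O(r^{1/2})$. The complement of $S$ contributes a positive semidefinite matrix to $\I(\vartheta,x)$. Under $\theta$ it has probability $O(r)$, by (A.6), (A.7) and Markov's inequality, so by H\"older's inequality it contributes $O(r^{t/(2+t)})$ to $\I(\theta,x)$. Thus $\I(\vartheta,x)\succeq\I(\theta,x)-o(1)\,\mathrm{Id}$ in the semidefinite order as $r\to0$, uniformly in $x$. With Theorem~\ref{thm:joint} and (A.4), this gives $M_n\succeq\Is-o_p(1)\,\mathrm{Id}$.

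Every eigenvalue of $(\Is)^{-1/2}M_n(\Is)^{-1/2}$ is therefore at least $1-o_p(1)$, and by \eqref{eq:upper} their product is at most $1+o_p(1)$. So all of them tend to one in probability, and $M_n\convp\Is$. \qed

\subsubsection*{Remark~\ref{rem:information}:}
Run the recursion with $a_k=0$ and $\rho=1$, taking $b_k=\langle B,\I_k-\J_k\rangle/n$ for $k>n_1$ and $b_k=0$ otherwise. Since $\E_{k-1}b_k=0$, condition (A.2) gives $|\varphi_k-\varphi_{k-1}|\le\E b_k^2\le Cn^{-2}$. Hence $\varphi_n\to1$ for every $B$, and $n^{-1}\sum_{n_1<k\le n}(\I_k-\J_k)\convp0$. By (A.1) and (A.4), $\J_k\to\Is$ almost surely, and the first limit follows. The second follows from it by (A.3) and (A.4). \qed

\subsubsection*{Remark~\ref{rem:static}:}
The numbers $\delta_k$ now depend on $n$, but they remain uniformly bounded, and \eqref{eq:recursion} is unchanged. For each $s\in(0,1]$ we have $\lceil ns\rceil>n_1$ for large $n$, so that $\delta_{\lceil ns\rceil}\to0$ as before. By bounded convergence,
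\[
\frac1n\sum_{k=1}^n\delta_k=\int_0^1\delta_{\lceil ns\rceil}\,ds\longrightarrow0,
\]
which is all that \eqref{eq:sum} requires. \qed

\end{document}
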